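# Weighted Data Selection: A Sharp Curvature Law for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

How flat must a training objective become when a few reweighted rows have to reproduce a least-squares fit? Liu and Wang showed that the optimal risk at budgets $\lceil 3d/2\rceil\le n\le 2d$ is reached by selections that span the feature space. We show that this span guarantee has no dimension-free quantitative form. Define the curvature of a selection as the largest $\mu$ such that its Hessian dominates $\mu$ times the full Hessian. For $\alpha\ge2$, the worst-case curvature available to exact recovery from $\alpha d$ rows tends to
$$\Bigl(1-\frac1{\sqrt{\alpha-1}}\Bigr)^2 .$$
At $2d$ rows it is $O(1/d)$. The matching selections come from a sparsification theorem that keeps the Batson–Spielman–Srivastava lower constant and spends one row per linear equation. An explicit example extends the obstruction below $2d$: excess risk $O(t/d)$ from $2d-t$ rows forces curvature $O((t/d)^{1/3})$.

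## 1 Introduction

A selector inspects a regression dataset in $\mathbb R^d$, keeps at most $n$ rows, and reweights them for a fixed least-squares learner. Hanneke et al. (2025) showed that $2d$ rows always reproduce the full solution, and Zhang (2026) determined the risk at several smaller budgets. Liu and Wang (2026) proved that the worst-case risk ratio is $3-n/d$ for $\lceil3d/2\rceil\le n\le2d-1$, using selections of full feature span. They also proved that $d+r$ rows give exact recovery with full span, where $r$ is the rank of the residual gradients.

Their risk ratio has matching examples, so the room for improvement lies in the span guarantee. It says that the selected Hessian is invertible, but does not bound its smallest eigenvalue. Indeed, their induction lets some training weights tend to zero. This eigenvalue matters whenever training is inexact, because it controls how much full-data risk a small training error can hide.

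We determine how far the guarantee can be strengthened. In the worst case, exact recovery uses up $r$ rows that contribute no curvature. The other $n-r$ rows behave like a Gaussian sample of that size, and asymptotically nothing worse can happen.

**Earlier results and what is added.** The table compares each statement with its closest predecessor.

| Question | Earlier result | This paper |
|---|---|---|
| Exact recovery with full span | $d+r$ rows suffice (Liu and Wang) | Worst-case curvature is $0$ below $d+r$ and $O(1/d)$ at $d+r$ |
| Curvature from $n$ rows | $(1-\sqrt{(d-1)/n})^2$, without exact recovery (Chkifa and Dolbeault) | $(1-\sqrt{d/(n-r-1)})^2$ with exact recovery, asymptotically optimal |
| Budget $2d-t$ | Ratio $1+t/d+\varepsilon$ with full span (Liu and Wang) | For $\varepsilon\le t/d$, this forces curvature $O((t/d)^{1/3})$ |

**A deletion viewpoint.** The barrier method of Batson, Spielman and Srivastava (2012) adds one row at a time, which does not maintain linear equations. We keep their lower potential and remove rows instead, as Avron and Boutsidis (2013) do without constraints. Each move is a coordinate direction projected onto the kernel of the equations. Using an inner product defined by the barrier makes the total loss telescope to the sharp constant.

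**Relation to sparsification and sampling.** One-sided bounds without equations are due to Chkifa and Dolbeault (2024) and Chkifa et al. (2026). Bartel (2026) gives lower bounds on the size of two-sided sparsifiers. Exact equations were added to linear-size sparsifiers by Jambulapati, Reis and Tian (2024) and Lau, Wang and Zhou (2024), building on Reis and Rothvoss (2020). We borrow their idea of bounding the trace of a second-order term on the constraint subspace.

The closest result is that of Friedland (2026, Theorem 3.1). It is a two-sided approximation theorem, also proved by elimination inside the constraint kernel, in which the rank of the equations already enters with coefficient one. Our Theorem 3 is one-sided. What it adds, to our knowledge, is the optimal constant at every oversampling ratio, which an exact law requires.

## 2 Problem and sharp curvature laws

An instance is $D=\{(x_i,y_i,p_i)\}_{i=1}^N$ with $p_i>0$, $\sum_ip_i=1$, and features spanning $\mathbb R^d$. A selection is a probability vector $q\in\Delta_N$. Put
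$$L_q(w)=\sum_iq_i(x_i^\top w-y_i)^2,\qquad H_q=\sum_iq_ix_ix_i^\top,\qquad L_D=L_p,\qquad H=H_p .$$
Let $w^\star$ minimize $L_D$, with value $L_D^\star$, and let $\widehat w(q)$ be the minimum-norm minimizer of $L_q$. The gradient atoms $g_i=(x_i^\top w^\star-y_i)x_i$ satisfy $\sum_ip_ig_i=0$. The dimension of their span is the *gradient rank*.

The *curvature* of a selection is
$$\mu(q)=\lambda_{\min}(H^{-1/2}H_qH^{-1/2}).$$
It is positive exactly when the selected features span $\mathbb R^d$. In that case $\widehat w(q)=w^\star$ if and only if $q$ is *balanced*, meaning $\sum_iq_ig_i=0$. For a balanced selection, $\mu(q)$ is the largest constant such that
$$L_q(w)-L_q(w^\star)\ \ge\ \mu(q)\,\bigl(L_D(w)-L_D^\star\bigr)\qquad\text{for all }w .$$

Let $\mu_D(n)$ be the maximum of $\mu(q)$ over balanced selections with at most $n$ nonzero entries, or zero if there is none. Define
$$\Lambda_{d,r}(n)=\inf\{\mu_D(n):\ D\text{ has gradient rank at most }r\}.$$
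The case $r=d$ includes every instance.

**Theorem 1 (Curvature law).** *Let $d\ge2$ and $1\le r\le d$.*

*(i) If $n\ge d+r+2$, then $\Lambda_{d,r}(n)\ge\bigl(1-\sqrt{d/(n-r-1)}\bigr)^2$.*

*(ii) If $d\to\infty$ and $(n-r)/d\to\beta\in[1,\infty)$, then*
$$\Lambda_{d,r}(n)\longrightarrow(1-\beta^{-1/2})^2 .$$

*(iii) If $n<d+r$, then $\Lambda_{d,r}(n)=0$. For $0\le j\le d$ and an absolute constant $C$,*
$$\frac{(j+1)^2}{144\,d^2}\le\Lambda_{d,r}(d+r+j)\le C\,\frac{j^2+d}{d^2}.$$

*The upper bounds hold even among instances that admit exact recovery with full span from $d+1$ rows.*

For example, keeping a quarter of the curvature during exact recovery takes $(5+o(1))d$ rows in the worst case. Near the threshold, $\Lambda_{d,d}(2d+j)$ has order $(j/d)^2$ for all $\sqrt d\le j\le d$.

The last assertion concerns the rigidity theorem of Liu and Wang. That theorem says that a full-span exact selection needs $2d$ rows only if the features lie on $d$ lines. Once a curvature floor is imposed, even instances with a $(d+1)$-row certificate can need more than $2d$ rows.

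**Theorem 2 (Curvature cost of the upper-half law).** *For $d\ge2$ and $\delta\ge d^{-3}$, there is a uniformly weighted instance with $L_D^\star>0$ on which every selection of at most $2d$ rows satisfies*
$$L_D(\widehat w(q))\le(1+\delta)L_D^\star\quad\Longrightarrow\quad\mu(q)\le44\,\delta^{1/3}.$$
*In particular, for $1\le t\le d/2$ and $\varepsilon\le t/d$, the ratio $1+t/d+\varepsilon$ at budget $2d-t$ cannot be guaranteed with curvature above $56(t/d)^{1/3}$.*

### 2.1 Proof architecture

Section 3 constructs selections and proves the lower bounds on $\Lambda_{d,r}$. Section 4 proves the upper bounds by joining a Gaussian frame to a nearly parallel positive circuit. The random-matrix estimates are in Appendix A. Section 5 proves Theorem 2 and is independent of the other two sections.

## 3 Row deletion under exact balance

**Theorem 3 (Sparsification with exact equations).** *Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be nonzero, and let $g_1,\dots,g_N$ be any vectors spanning a space of dimension at most $r$. Suppose $p_i,c_i>0$ and*
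$$\sum_ip_i\xi_i\xi_i^\top=I,\qquad\sum_ip_ig_i=0,\qquad\sum_ip_ic_i\le1 .$$
*For every integer $k>d$, there is $q\ge0$ with at most $k+r+1$ nonzero entries such that*
$$\sum_iq_ig_i=0,\qquad\sum_iq_ic_i=1,\qquad\sum_iq_i\xi_i\xi_i^\top\succeq\bigl(1-\sqrt{d/k}\bigr)^2I .$$

### 3.1 One deletion

Fix $b=\sqrt{dk}$, so that $d<b<k$. For $u\in\mathbb R^N$, write $G(u)=\sum_iu_i\xi_i\xi_i^\top$, and call $c(u)=\sum_iu_ic_i$ its cost. Set
$$\Phi(u)=\operatorname{tr}\bigl[(G(u)-I)^{-1}\bigr]\ \text{ if }G(u)\succ I,\qquad\Phi(u)=+\infty\ \text{ otherwise}.$$
This function is convex and has closed sublevel sets. Call $u$ *admissible* if it is nonnegative and balanced and $\Phi(u)\le b-d$.

**Lemma 4 (Price of a deletion).** *Let $u$ be admissible with $s+r+1$ nonzero entries, where $s>b+1$. Put $\gamma=b/(s(s-b))<1$. Then some admissible vector has strictly smaller support and cost $c(u)/(1-\gamma)$.*

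*Proof.* Let $J=\operatorname{supp}u$. Let $\mathcal A$ be the affine space of balanced vectors in $\mathbb R^J$ with cost $c(u)/(1-\gamma)$. The closed convex set
$$K=\{v\in\mathcal A:\Phi(v)\le b-d\}$$
contains the strictly positive vector $u/(1-\gamma)$. If another point of $K$ has a nonpositive coordinate, the segment between them meets the boundary of the orthant, and the lemma follows.

Suppose instead that every point of $K$ is strictly positive. Then $K$ is compact, since the cost is fixed. Hence $\Phi$ attains its minimum over $\mathcal A$ at some $\bar u\in K$.

*Step 1: slack at the minimizer.* Put
$$R=(G(\bar u)-I)^{-1},\qquad\ell_j=\bar u_j\,\xi_j^\top R\xi_j>0,\qquad\omega_j=\bar u_j\,\xi_j^\top R^2\xi_j,\qquad\Omega=\sum_{j\in J}\omega_j .$$
Then $\sum_j\ell_j=d+\Phi(\bar u)\le b$. The derivative of $\Phi$ at $\bar u$ in a direction $h$ is $-\operatorname{tr}(R^2G(h))$. By minimality, it vanishes when $h\in\mathbb R^J$ is balanced and has zero cost.

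The vector $h=u-(1-\gamma)\bar u$ is such a direction, and $u-\bar u=h-\gamma\bar u$. Convexity therefore gives
$$b-d\ \ge\ \Phi(u)\ \ge\ \Phi(\bar u)+\gamma\Omega. \tag{1}$$

*Step 2: a sufficient condition for a move.* Write $\circ$ for the entrywise product. Let $V$ be the space of $y\in\mathbb R^J$ for which $\bar u\circ y$ is balanced and has zero cost. Then $\dim V\ge s$. For $y\in\mathbb R^J$, define
$$Y=R^{1/2}G(\bar u\circ y)R^{1/2},\qquad P(y)=\|Y\|_F^2,\qquad Q(y)=\frac{\operatorname{tr}(RY^2)}{\gamma\Omega}.$$
Both $P$ and $Q$ are positive semidefinite quadratic forms. Suppose that $y\in V$ satisfies
$$\sqrt{P(y)}+Q(y)\le1. \tag{2}$$
Then $\|Y\|_F<1$, because $Q(y)=0$ forces $Y=0$. Also $\operatorname{tr}(RY)=0$ by Step 1. Using $(I-Y)^{-1}=I+Y+Y^2(I-Y)^{-1}$, we obtain
$$\Phi(\bar u-\bar u\circ y)=\operatorname{tr}\bigl(R(I-Y)^{-1}\bigr)\le\Phi(\bar u)+\frac{\gamma\Omega\,Q(y)}{1-\sqrt{P(y)}}\le\Phi(\bar u)+\gamma\Omega .$$
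By (1), the vector $\bar u-\bar u\circ y$ lies in $K$. It remains to find $y\in V$ that satisfies (2) and has a coordinate equal to one.

*Step 3: projected coordinate directions.* Give $\mathbb R^J$ the inner product $\langle y,y'\rangle=\sum_j\ell_jy_jy'_j$, for which the vectors $e_j/\sqrt{\ell_j}$ form an orthonormal basis. Since
$$P(e_j)=\ell_j^2,\qquad Q(e_j)=\frac{\ell_j\omega_j}{\gamma\Omega},$$
the trace of $P$ is at most $b$ and the trace of $Q$ is $1/\gamma$.

Choose orthonormal vectors $\phi_1,\dots,\phi_s\in V$, and set
$$\psi_i=\sum_{t=1}^s\phi_t(i)\,\phi_t\in V,\qquad\kappa_i=\psi_i(i)=\sum_{t=1}^s\phi_t(i)^2 .$$
Orthonormality gives $\sum_i\ell_i\kappa_i=s$. It also gives $\sum_i\ell_iF(\psi_i)=\sum_tF(\phi_t)$ for every quadratic form $F$. Consequently,
$$\sum_i\ell_iP(\psi_i)\le b,\qquad\sum_i\ell_iQ(\psi_i)\le1/\gamma .$$
Let $\nu_i$ be the larger root of $\nu^2-\sqrt{P(\psi_i)}\,\nu-Q(\psi_i)$, namely
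$$\nu_i=\tfrac12\Bigl(\sqrt{P(\psi_i)}+\sqrt{P(\psi_i)+4Q(\psi_i)}\Bigr).$$
Cauchy–Schwarz and the value of $\gamma$ give
$$\sum_i\ell_i\nu_i\le\tfrac12\Bigl(b+\sqrt{b^2+4s(s-b)}\Bigr)=s=\sum_i\ell_i\kappa_i .$$
Hence some $i$ has $\kappa_i>0$ and $\nu_i\le\kappa_i$. The vector $y=\psi_i/\kappa_i$ satisfies (2) and has $y_i=1$. Thus $K$ contains a point whose $i$th coordinate is zero, a contradiction. ∎

### 3.2 Telescoping the cost

*Proof of Theorem 3.* The vector $u=\frac b{b-d}\,p$ has $\Phi(u)=b-d$. It is therefore admissible, and its cost is at most $b/(b-d)$.

Apply Lemma 4 until at most $k+r+1$ entries remain. The values of $s$ that occur are distinct integers greater than $k$. With $f(s)=1-b/s$, each satisfies
$$1-\frac b{s(s-b)}\ \ge\ 1-\frac b{(s-1)(s-b)}=\frac{f(s-1)}{f(s)} .$$
The product of the right-hand sides over all $s>k$ is $f(k)$. The final vector $u$ therefore has $G(u)\succ I$ and
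$$c(u)\le\frac b{b-d}\cdot\frac k{k-b}=\bigl(1-\sqrt{d/k}\bigr)^{-2}.$$
Take $q=u/c(u)$. ∎

### 3.3 Transfer to regression and the threshold budgets

Discard the rows with zero feature, which contribute neither curvature nor gradient. Theorem 3 with $\xi_i=H^{-1/2}x_i$, $c_i=1$ and $k=n-r-1$ proves Theorem 1(i). This also gives the lower limit in (ii).

For $2\le j\le d$, take $k=d+j-1$. The lower bound in (iii) follows from
$$1-\sqrt{d/k}\ \ge\ \frac{j-1}{2k}\ \ge\ \frac{j+1}{12d}.$$

For $j\le1$, first take $k=4d$. This gives a balanced selection $q$ with at most $6d$ rows and $H_q\succeq H/4$. Among the vectors $\sqrt{q_i}\,x_i$, choose a basis $B$ of largest absolute determinant. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ with respect to $B$. Cauchy–Schwarz then gives
$$H_q\preceq6d^2\sum_{i\in B}q_ix_ix_i^\top. \tag{3}$$
Keep the weights on $B$. Replace the other weights by a basic optimal solution of
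$$\min\Bigl\{\sum_{i\notin B}u_i:\ u\ge0,\ \sum_{i\notin B}u_ig_i=\sum_{i\notin B}q_ig_i\Bigr\}.$$
This solution has at most $r$ nonzero entries and does not increase the total mass. After normalization, we have a balanced selection with at most $d+r$ rows and curvature at least $1/(24d^2)$. This completes the lower bounds in Theorem 1.

## 4 A flat circuit and the matching example

Call $\xi_1,\dots,\xi_M\in\mathbb R^m$ *isotropic* if $M^{-1}\sum_i\xi_i\xi_i^\top=I$. For such a family, let $\sigma_k(\xi)$ be the maximum of $\lambda_{\min}(\sum_iq_i\xi_i\xi_i^\top)$ over $q\in\Delta_M$ with at most $k$ nonzero entries. Set $\sigma_k(\xi)=0$ for $k<m$.

**Lemma 5 (Gaussian frames).**

*(a) If $m\to\infty$, $k\ge m$ and $k/m\to\beta\in[1,\infty)$, there are isotropic families with $\limsup\sigma_k(\xi)\le(1-\beta^{-1/2})^2$ and $\|\xi_i\|^2=(1+o(1))m$ uniformly in $i$.*

*(b) For $0\le j\le2m$, there is an isotropic family with $\sigma_{m+j}(\xi)\le C(j^2+m)/m^2$, where $C$ is absolute.*

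The proof is in Appendix A. The next construction takes $r+1$ rows of the budget away from such a family while adding only one dimension.

**Proposition 6 (Flat circuit).** *Let $\xi_1,\dots,\xi_M$ be isotropic in $\mathbb R^{d-1}$, let $1\le r\le d$, and let $\theta>0$. There is an instance of gradient rank $r$ such that, for every $n$,*
$$\mu_D(n)\le\frac d{d-1}\bigl(\sigma_{n-r-1}(\xi)+r\theta^2\bigr).$$
*It admits exact recovery with full span from $d+1$ rows.*

*Proof.* In $\mathbb R^{d-1}$, put $s_j=e_j$ for $j<r$ and $s_r=-\sum_{j<r}e_j$. Use the following rows.

| Feature | Response | Evaluation weight |
|---|---|---|
| $(\xi_i,0)$, for $i\le M$ | $0$ | $(d-1)/(dM)$ |
| $(\theta s_j,1)$, for $j\le r$ | $1$ | $1/(2dr)$ |
| $(0,1)$ | $-1$ | $1/(2d)$ |

Since $\sum_js_j=0$, we have $w^\star=0$ and
$$H=\operatorname{diag}\Bigl(\frac{d-1}dI+\frac{\theta^2}{2dr}\sum_js_js_j^\top,\ \frac1d\Bigr). \tag{4}$$
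The first $M$ rows have zero gradient. The other $r+1$ gradients span a space of dimension $r$. Their only linear relation, up to scale, has all coefficients positive. These $r+1$ circuit rows and $d-r$ suitable frame rows give exact recovery with full span.

A balanced selection contains either all circuit rows or none. If it contains none, it misses the last coordinate and has zero curvature. Otherwise it contains at most $n-r-1$ frame rows. Some unit vector $v\in\mathbb R^{d-1}$ then satisfies
$$\sum_{i\le M}q_i(\xi_i^\top v)^2\le\sigma_{n-r-1}(\xi).$$
At $(v,0)$, the circuit rows add at most $r\theta^2$ to the quadratic form of $H_q$. The quadratic form of $H$ is at least $(d-1)/d$. ∎

*Completion of Theorem 1.* If $n<d+r$, then $\sigma_{n-r-1}=0$, and letting $\theta\to0$ gives $\Lambda_{d,r}(n)=0$. Otherwise take $\theta=d^{-2}$, $m=d-1$ and $k=n-r-1$. Lemma 5(a) gives the upper limit in (ii). When $n=d+r+j$ we have $k=m+j$, so Lemma 5(b) gives the upper bound in (iii). ∎

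### 4.1 Two forms of robustness

**The normalization of the weights is not responsible.** Consider the scale-free condition number
$$\bar\kappa(q)=\frac{\operatorname{tr}(H^{-1}H_q)}{d\,\mu(q)},$$
which is at most the usual condition number of $H^{-1/2}H_qH^{-1/2}$. Theorem 3 with $c_i=\|\xi_i\|^2/d$ bounds it by $(1-\sqrt{d/k})^{-2}$.

In the examples for Theorem 1(ii), equation (4) and Lemma 5(a) give $x_i^\top H^{-1}x_i=(1+o(1))d$ for every row. Thus $\bar\kappa(q)=(1+o(1))/\mu(q)$ for every selection of full span. For $\beta>1$, the worst-case optimal value of $\bar\kappa$ under exact recovery therefore tends to $(1-\beta^{-1/2})^{-2}$.

**The obstruction survives perturbation.** Suppose the features and responses of a sequence of instances converge to those of $D$, with $p$ fixed. Any limit point of balanced $n$-row selections is a balanced $n$-row selection for $D$, and the curvatures converge along the subsequence. Hence $\mu_D(n)$ is upper semicontinuous in the data. Up to an arbitrarily small error, the upper bounds for $r=d$ hold on an open set of instances. In particular, they hold for some instances in general position.

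## 5 Path blocks and the upper-half budgets

We now allow inexact recovery. In the next example each row is needed either for curvature or for risk.

Fix an integer $2\le a\le d$, and let $B=\lfloor d/a\rfloor$. Form $B$ disjoint blocks of $a$ coordinates. Inside each block, use the convention $e_0=e_{a+1}=0$ and take:

- *path rows* $f_i=e_i+e_{i+1}$ with response $1$, for $0\le i\le a$;
- *weak rows* $e_j/a$ with response $-2a$, for $1\le j\le a$.

On each leftover coordinate, take the pair $(e_j,1),(e_j,-1)$. Give all $N=2d+B$ rows the same evaluation weight.

The normal equations hold at $w^\star=0$. There are fewer than $a$ leftover coordinates, so
$$N\le4aB,\qquad0<NL_D^\star\le B(a+1+4a^3)+2a\le5a^3B. \tag{5}$$

**Proposition 7 (Counting omitted rows).** *Let $q$ be a selection of $n$ rows with $\mu=\mu(q)>0$ and $L_D(\widehat w(q))\le(1+\delta)L_D^\star$. Then*
$$2d+B-n\ \le\ B\Bigl(\frac4{a\mu}+10\,\delta a^3\Bigr). \tag{6}$$

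*Proof.* Write $w=\widehat w(q)$. The risk hypothesis and (5) give
$$\sum_i(x_i^\top w)^2=N\bigl(L_D(w)-L_D^\star\bigr)\le5\delta a^3B .$$

*Weak rows and pair rows cost risk.* Suppose the weak row at coordinate $j$ is omitted. Denote the training weights of the adjacent path rows by $q_{j-1}$ and $q_j$. They are not both zero, since $\mu>0$. The selected normal equation at $j$ is
$$q_{j-1}(1-f_{j-1}^\top w)+q_j(1-f_j^\top w)=0 .$$
So one of these two rows has $f^\top w\ge1$. Each path row is charged by at most two coordinates.

If a pair row is omitted, its partner is retained and $|w_j|=1$. Together, the omitted weak rows and pair rows therefore number at most
$$2\sum_i(x_i^\top w)^2\le10\,\delta a^3B .$$

*Path rows cost training mass.* We claim that a block omitting $s\ge1$ path rows has total training weight at least $s\mu a^2/N$.

First let $s=1$, with $f_i$ omitted. Define a vector on this block by
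$$v_j=(-1)^jj\quad(j\le i),\qquad v_j=(-1)^j(j-a-1)\quad(j>i).$$
Then $|f_i^\top v|=a$, while every other row of the block has $|x^\top v|\le1$. Thus $v^\top Hv\ge a^2/N$, and $v^\top H_qv$ is at most the weight of the block. The claim follows from $H_q\succeq\mu H$.

Now let $s\ge2$, and let $f_i,f_{i'}$ be successive omitted path rows. Put $v_j=(-1)^j$ for $i<j\le i'$, and $v_j=0$ elsewhere. Every retained path row is orthogonal to $v$, while $v^\top Hv\ge2/N$. The weak rows in this interval must therefore have total weight at least $2\mu a^2/N$. There are $s-1$ disjoint intervals, and $2(s-1)\ge s$. This proves the claim.

The training weights sum to one, so at most $N/(\mu a^2)\le4B/(a\mu)$ path rows are omitted. Adding the two counts gives (6). ∎

*Proof of Theorem 2.* Put $a=\lfloor(20\delta)^{-1/3}\rfloor$, which is at most $d$. Suppose $a\ge2$. For $n\le2d$ and $\mu>0$, inequality (6) gives $1\le4/(a\mu)+1/2$. Hence
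$$\mu\le8/a\le16(20\delta)^{1/3}\le44\,\delta^{1/3}.$$
If $a<2$, then $44\,\delta^{1/3}>8$. Use the instance with blocks of size two. Every row has $x_i^\top H^{-1}x_i\le N$, so every selection has $\mu(q)\le N/d\le3$.

The final assertion is the case $\delta=2t/d$. ∎

Inequality (6) also describes what happens under a fixed curvature floor. If $\mu(q)\ge16/a$ is required, then even $2d+B/2$ rows leave a risk ratio of at least $1+1/(40a^3)$, in every dimension $d\ge a$. Without the floor, the ratio at budget $2d-1$ is $1+1/d$.

## 6 Conclusion

Exact recovery from $\alpha d$ rows has worst-case curvature $(1-1/\sqrt{\alpha-1})^2$ in the limit, for every $\alpha\ge2$. The span guarantee of Liu and Wang therefore becomes dimension-free only at budgets that exceed $2d$ by a constant fraction of $d$. Below $2d$, reaching their risk ratio forces a polynomial loss of curvature as $t/d\to0$.

Two quantitative questions remain. We do not claim that the exponent $1/3$ in Theorem 2 is optimal. The bounds in Theorem 1(iii) also differ in order when $j=o(\sqrt d)$.

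The second gap is tied to a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin (1997). It asserts that every real $N\times d$ matrix with orthonormal columns has a $d\times d$ submatrix whose least singular value is at least $N^{-1/2}$. This would replace $6d^2$ by $6d$ in (3), making our upper bound sharp up to a constant for all $0\le j\le d$.

## A Complete proof of the Gaussian frame lemma

### A.1 Probabilistic inputs

We use four standard facts. In the last three, $Z$ is a $k'\times m'$ standard Gaussian matrix with $k'\ge m'$.

1. **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2L^2)}$.
2. **Extreme singular values** (Davidson and Szarek, 2001). With probability at least $1-2e^{-\tau^2/2}$, all singular values of $Z$ lie within $\sqrt{m'}+\tau$ of $\sqrt{k'}$.
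3. **Limiting spectrum** (Marchenko and Pastur, 1967). If $m'/k'\to y\in(0,1]$, the empirical spectral distribution of $Z^\top Z/k'$ converges weakly in probability. The limit is atomless, depends continuously on $y$, and has support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$.
4. **Bidiagonal model** (Silverstein, 1985; Dumitriu and Edelman, 2002). The singular values of $Z$ have the same law as those of an $m'\times m'$ upper bidiagonal matrix $T$. Its entries are independent, with $T_{ii}\sim\chi_{k'-i+1}$ and $T_{i,i+1}\sim\chi_{m'-i}$.

### A.2 Removing the heavy rows

Take independent standard Gaussian vectors $z_1,\dots,z_M\in\mathbb R^m$, with $M\ge k\ge m$. Set
$$\Sigma=M^{-1}\sum_iz_iz_i^\top,\qquad\xi_i=\Sigma^{-1/2}z_i .$$
This family is isotropic.

Fix $1\le h<m$. Given a selection with at most $k$ rows, enlarge its support to a set of size $k$. Split this set into the indices $A$ of the $h$ largest weights and the remainder $S$. Every weight on $S$ is at most $1/h$.

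Project the vectors indexed by $S$ onto the orthogonal complement of $\{z_i:i\in A\}$. Use orthonormal coordinates that depend only on the vectors indexed by $A$. For each fixed pair $(A,S)$, the projections form a $(k-h)\times(m-h)$ standard Gaussian matrix $Z=Z_{A,S}$. Restricting the Rayleigh quotient to this complement gives
$$\lambda_{\min}\Bigl(\sum_iq_i\xi_i\xi_i^\top\Bigr)\le\frac{\lambda_{\min}\bigl(Z^\top\operatorname{diag}(q_S)Z\bigr)}{\lambda_{\min}(\Sigma)}. \tag{7}$$

### A.3 The sharp limit

Take $M=m^2$. By facts 1 and 2, with probability tending to one, $\|\Sigma-I\|=o(1)$ and $\|\xi_i\|^2=(1+o(1))m$ for all $i$.

Fix $\eta\in(0,1/4)$, and let $h=\lceil\eta m\rceil$. For $u\in\mathbb R_{\ge0}^{k-h}$, define
$$F_u(Z)=\min_\Pi\|\operatorname{diag}(u)^{1/2}Z\Pi\|_F ,$$
where $\Pi$ ranges over orthogonal projections of rank $h$. Then $F_u^2$ is the sum of the $h$ smallest eigenvalues of $Z^\top\operatorname{diag}(u)Z$.

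The function $u\mapsto\mathbb EF_u^2$ is concave, symmetric in the coordinates, and homogeneous of degree one. If $\bar u$ is the uniform probability vector, it follows that
$$\mathbb EF_u^2\le\|u\|_1\,\mathbb EF_{\bar u}^2. \tag{8}$$

By fact 3, $F_{\bar u}^2/h$ converges in probability to a number $\rho_\eta$. This number is the mean of the lowest $\eta/(1-\eta)$ fraction of the limiting law with $y=(1-\eta)/(\beta-\eta)$. The expectation converges too, because $F_{\bar u}^2/h$ is bounded by the normalized trace of $Z^\top Z/(k-h)$, which has bounded second moment. Fact 3 also gives $\rho_\eta\to(1-\beta^{-1/2})^2$ as $\eta\to0$.

Round each entry of $q_S$ up to a multiple of $m^{-2}$, obtaining $u$. Then $\|u\|_1\le1+o(1)$ and $\|u\|_\infty\le2/h$. In particular, $F_u$ is $\sqrt{2/h}$-Lipschitz in $Z$. For each fixed triple $(A,S,u)$, fact 1 and (8) give
$$F_u/\sqrt h\le\sqrt{\rho_\eta}+\eta+o(1),$$
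except with probability $e^{-\eta^2h^2/4}$. The $o(1)$ term is uniform in the triple.

There are at most $M^k(m^2+1)^k=e^{O(m\log m)}$ triples, while $h^2\ge\eta^2m^2$. So the bound holds for all of them with probability tending to one. The numerator in (7) is at most $F_u^2/h$, and therefore
$$\sqrt{\sigma_k(\xi)}\le\sqrt{\rho_\eta}+\eta+o(1).$$
The random family does not depend on $\eta$. Letting $\eta\to0$ slowly and choosing a realization for each $m$ proves part (a).

### A.4 The finite-dimensional bound

For $m<8$, the family $\xi_i=\sqrt m\,e_i$ has $\sigma_k\le1$, which suffices. Otherwise put
$$M=16m,\quad k=m+j,\quad h=\lceil m/2\rceil,\quad k'=k-h,\quad m'=m-h,\quad l=\lfloor m'/2\rfloor\ge m/8 .$$
By fact 2, $\Sigma\succeq I/4$ except with probability $2e^{-m/2}$. The right side of (7) is then at most $4\lambda_{\min}(Z^\top Z)/h$.

We bound this eigenvalue with a test vector in the bidiagonal model, a method used by Ledoux and Rider (2010). Let $v_i=(-1)^i$ for $i\le l$, and $v_i=0$ otherwise. Then
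$$\lambda_{\min}(T^\top T)\le\frac{\|Tv\|^2}l,\qquad\|Tv\|^2=T_{ll}^2+\sum_{i<l}(T_{ii}-T_{i,i+1})^2 .$$
A $\chi_\nu$ variable has variance at most one, so its mean lies in $[\sqrt{\nu-1},\sqrt\nu]$. For $i<l$, this gives
$$0\le\mathbb ET_{ii}-\mathbb ET_{i,i+1}\le\sqrt{k'-i+1}-\sqrt{m'-i-1}\le\frac{j+2}{\sqrt l}.$$
Consequently,
$$\mathbb E\|Tv\|^2\le k'+2l+(j+2)^2\le C_1(m+j^2)$$
for an absolute constant $C_1$.

Represent the entries of $T$ as norms of independent Gaussian vectors. Then $\|Tv\|$ is a $\sqrt2$-Lipschitz function of those vectors. Facts 1 and 4 show that, for each pair $(A,S)$,
$$\lambda_{\min}(Z^\top Z)\le\frac1l\Bigl(\sqrt{C_1(m+j^2)}+9\sqrt m\Bigr)^2,$$
except with probability $e^{-81m/4}$.

There are at most $3^{16m}<e^{18m}$ pairs. With positive probability, all these bounds hold together with $\Sigma\succeq I/4$. Since $hl\ge m^2/16$, inequality (7) gives $\sigma_{m+j}(\xi)\le C(m+j^2)/m^2$. This proves part (b). ∎
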